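# A VERTEX CRITERION FOR COPOSITIVE CUBIC FORMS AND THE $q$-COPOSITIVITY OF QUADRATIC MAPPINGS ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zheng, and Huang based an existence theorem for weakly homogeneous variational inequalities on $q$-copositivity, and asked how this property can be recognized. We give a necessary and sufficient condition for quadratic mappings on polyhedra. It rests on a structure theorem: a symmetric third-order tensor is copositive if and only if the orthant can be partitioned into simplicial cones in whose coordinates the tensor has non-negative entries. No strict copositivity is required, and the number of cones is bounded by a function of the dimension alone, for which we give no explicit formula. The statement fails for every order at least four in every dimension at least three. As a consequence, every cubic polynomial that is bounded below on a polyhedron satisfies an error bound with exponent $1/3$ and a gradient inequality with exponent $2/3$ at levels close to its minimum. These exponents are sharp and independent of the dimension. For quadratic mappings on polyhedra, we also add a solution bound to the theorem of Ma, Zheng, and Huang when the leading tensor is symmetric, and extend its existence assertion to the boundary of the dual cone when the mapping is a gradient.

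**Key words.** variational inequality, $q$-copositivity, copositive tensor, simplicial partition, error bound

**AMS subject classifications.** 90C33, 90C23, 15A69, 14P10

## 1. Introduction

Copositivity is one of the main tools for proving that a variational inequality (VI) on an unbounded set has a solution. A linear complementarity problem with a copositive matrix is solvable whenever its constant vector lies in $\mathcal S^*$, the dual cone of the solution set $\mathcal S$ of the homogeneous problem [8, Theorem 3.8.6]. With $\mathcal S^*$ replaced by its interior, this result has been extended to polynomial complementarity problems [9] and, under conditions on the feasible set, to weakly homogeneous VIs [10].

Ma, Zheng, and Huang [18] showed that the weaker property of $q$-copositivity, introduced in [12], can be used instead. They then asked how to judge whether a mapping is $q$-copositive and, in particular, what has to be added to the copositivity of its leading term. They gave two sufficient conditions, in which the mapping or its lower-order part is bounded, and left the general question open.

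For a polynomial mapping $f$, the question concerns the sign of $\langle f(x)-q,x\rangle$. A standard way to certify such a sign is to divide the domain into simplices and to inspect the associated multilinear form at the vertices of each one. This approach was developed for matrices by Bundfuss and Dür [6], for tensors by Chen, Huang, and Qi [7], and in terms of Bernstein coefficients by Leroy [15]. These results guarantee a certificate under *strict* positivity, with a mesh size that depends on the margin of positivity. Without strictness a certificate need not exist [22]. However, the nonstrict case is the one for which the existence theorems above were designed, since a strictly copositive leading term already gives coercivity.

In this paper, we show that for cubic forms both limitations disappear. Every copositive cubic form has a vertex certificate, and the number of simplices can be bounded in terms of the dimension alone (Theorem 3.1). This gives an exact criterion for the $q$-copositivity of quadratic mappings on polyhedra (Theorem 4.1). We also determine all degrees and dimensions in which every copositive form has such a certificate (Theorem 5.1).

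Several special properties of cubics were known before. A cubic that is bounded below on a polyhedron attains its infimum [2, 14], and the unconstrained local minimizers of a cubic form a convex set [1]. The zeros of a non-negative cubic form on a polyhedral cone are described in [3]. Our certificate describes the function away from its zeros as well, and therefore yields quantitative results. Luo and Sturm [17] obtained an error bound with exponent $1/2$ for quadratic functions on polytopes. Beyond degree two, the general exponents for polynomial systems [16] and quadratic complementarity problems [11] decrease exponentially with the dimension. For the minimizers of a cubic on any polyhedron, we obtain the exponent $1/3$ at levels close to the minimum (Theorem 6.1).

The paper proceeds as follows. Section 2 collects definitions and known results, and section 3 proves the main theorem. Section 4 characterizes $q$-copositivity, and section 5 shows that the restriction on the degree is necessary. Sections 6 and 7 treat error bounds and VIs, respectively. Section 8 concludes.

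## 2. Preliminaries

For $S\subseteq\mathbb R^n$, we write $S^*$ for its dual cone and $\operatorname{int}(S)$ for its interior. For a closed convex set $K$, we write $K^\infty$ for its recession cone, $N_K(x)$ for its normal cone at $x$, and $\Pi_K$ for the projection onto it. The vector of ones is denoted by $e$. The problem $\mathrm{VI}(f,K,p)$ asks for $x\in K$ with
$$\langle f(x)+p,y-x\rangle\ge0\quad\forall y\in K,$$
and its solution set is $\mathrm{SOL}(f,K,p)$.

Since constant terms can be absorbed in $p$, a *quadratic mapping* will mean
$$f(x)=\mathcal Ax^2+Mx,\qquad(\mathcal Ax^2)_i:=\sum_{j,k}a_{ijk}x_jx_k,\tag{2.1}$$
where $\mathcal A=(a_{ijk})$ is a third-order tensor and $M$ is a matrix. We put $f^\infty(x):=\mathcal Ax^2$. If $\mathcal A$ and $M$ are both symmetric, then $f+p$ is the gradient of
$$\theta_p(x):=\tfrac13\langle\mathcal Ax^2,x\rangle+\tfrac12\langle Mx,x\rangle+\langle p,x\rangle.\tag{2.2}$$

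**Definition 2.1** ([12, 18]). *A mapping $f$ is $q$-copositive on $K$ if some vector $q$ satisfies $\langle f(x)-q,x\rangle\ge0$ for all $x\in K$.*

The following is the quadratic, polyhedral case of the main result of [18].

**Theorem 2.2** ([18, Theorem 3.1]). *Let $K$ be a nonempty polyhedron, $f$ be a quadratic mapping, and $\mathcal S:=\mathrm{SOL}(f^\infty,K^\infty,0)$. Then $\mathrm{SOL}(f,K,p)$ is nonempty and compact provided that*

(a) *$\langle f(x)-q,x\rangle\ge0$ for all $x\in K$;*

(b) *some $\hat x\in K$ satisfies $\langle f(x),\hat x\rangle\le0$ for all $x\in K$;*

(c) *$p+q\in\operatorname{int}(\mathcal S^*)$.*

A *form* is a homogeneous polynomial. It is *copositive* if it is non-negative on $\mathbb R^n_+$, and *strictly copositive* if it is positive on $\mathbb R^n_+\setminus\{0\}$. A form $F$ of degree $m$ determines a unique symmetric multilinear form $F[u_1,\dots,u_m]$ with $F[x,\dots,x]=F(x)$. In this way, forms correspond to symmetric tensors of order $m$.

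**Definition 2.3.** *A polyhedral cone $D$ is admissible for $F$ if $F[u_1,\dots,u_m]\ge0$ for all $u_1,\dots,u_m\in D$.*

By multilinearity, it suffices to test generators $v_i$ of $D$, with repetitions allowed. Equivalently, $F(\sum_iy_iv_i)$ has non-negative coefficients as a polynomial in $y$. A polyhedral subcone of an admissible cone is admissible. Moreover, $D$ is admissible if $F$ agrees on the span of $D$ with a sum of products of linear forms that are non-negative on $D$.

**Proposition 2.4.** *Suppose that $C$ is the union of finitely many admissible cones for $F$, each with a given finite set of generators. Then $F\ge0$ on $C$. The zero set of $F$ in $C$ is a finite union of cones, each generated by some of the generators of one of the given cones.*

*Proof.* If $x=\sum_{i\in I}y_iv_i$ with all $y_i>0$, then $F(x)$ is a positive combination of the non-negative numbers $F[v_{i_1},\dots,v_{i_m}]$ with $i_1,\dots,i_m\in I$. Thus $F(x)\ge0$, and $F(x)=0$ forces $F$ to vanish on $\operatorname{cone}\{v_i:i\in I\}$. ∎

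A cone is *simplicial* if it has linearly independent generators. A *simplicial partition* of $\mathbb R^n_+$ is a finite family of $n$-dimensional simplicial cones with disjoint interiors and union $\mathbb R^n_+$. A *generalized simplex* is a set
$$\sigma=\Big\{\sum_i\lambda_iv_i+\sum_j\mu_jw_j:\ \lambda,\mu\ge0,\ \sum_i\lambda_i=1\Big\},\tag{2.3}$$
where the *lifted generators* $(v_i,1)$ and $(w_j,0)$ are linearly independent. We call the $v_i$ its *vertices* and the $w_j$ its *directions*, and we denote by $\hat\sigma$ the cone generated by the lifted generators.

A *simplicial cover* of a polyhedron $K$ is a finite family of generalized simplices with union $K$. The recession cones of its members have union $K^\infty$, because every half-line in $K$ meets some member in an unbounded set.

The uniform bound will be obtained by working over a larger ordered field, as is customary for degree bounds in real algebra [20]. Let $\Gamma$ be a divisible ordered abelian group. The *Hahn field* $\mathbb R((\Gamma))$ consists of the formal series $a=\sum_{\alpha\in\Gamma}a_\alpha\xi^\alpha$ with real coefficients and well-ordered support. A nonzero series is positive if its coefficient of least exponent is positive. This field contains $\mathbb R$. We use the following classical facts; see [19] for (a) and (b), and [13, 21] for (c).

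**Proposition 2.5.**

(a) *(Tarski) All real closed fields satisfy the same first-order sentences in the language of ordered rings, and the truth of these sentences is decidable. A first-order statement with parameters in a real closed field keeps its truth value in every real closed extension.*

(b) *(Compactness) A set of first-order sentences has a model if each of its finite subsets has one.*

(c) *Every Hahn field as above is real closed, and every ordered field has an order-preserving embedding into one of them.*

The notions of copositivity and admissibility make sense over every ordered field. The theorems of Minkowski–Weyl and Carathéodory, and the attainment of the optimum in a feasible bounded linear program, remain valid there.

## 3. Main result

In this section, we show that a copositive symmetric tensor of order three becomes a non-negative tensor on each cone of a suitable partition.

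**Theorem 3.1.** *For every $n$ there is an integer $N(n)$ with the following property. A real cubic form $F$ in $n$ variables is copositive if and only if $\mathbb R^n_+$ has a simplicial partition into at most $N(n)$ cones such that*
$$F[u,v,w]\ge0$$
*whenever $u,v,w$ are generators, not necessarily distinct, of the same cone.*

The idea is to choose local linear coordinates in which no coordinate has the same order of magnitude as a multiple of another. In such coordinates, each negative term of $F$ can be absorbed by a single positive term.

Fix a Hahn field $\mathbb F=\mathbb R((\Gamma))$, and let $W$ be a totally ordered vector space over $\mathbb F$. For $u,w\in W$, write $u\preceq w$ if $|u|\le k|w|$ for some positive integer $k$, and $u\ll w$ if $k|u|<|w|$ for all positive integers $k$. Thus $u\ll w$ holds exactly when $w\preceq u$ fails. Positive elements $x_1,\dots,x_s$ are called *separated* if
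$$x_i\ll rx_j\quad\text{or}\quad rx_j\ll x_i\qquad\text{whenever } i\ne j\text{ and }0<r\in\mathbb F.$$
A nontrivial combination $\sum_ic_ix_i$ of separated elements has a *dominant term* $c_ix_i$, with $c_jx_j\ll c_ix_i$ for all $j\ne i$. The combination has the sign of this term, and
$$c_jx_j\preceq\sum_ic_ix_i\quad\text{for every }j.\tag{3.1}$$

Part (II) of the next proof is a version of the known existence of separated bases over maximal valued fields; see [4]. We include the argument for completeness.

**Lemma 3.2.** *Let $W$ be finite dimensional, and let finitely many non-negative elements of $W$ be given. Then $W$ has a separated basis in which all these elements have non-negative coordinates.*

*Proof.* We divide the proof into three parts.

(I) Call an additive subgroup $J\subseteq\mathbb F$ *convex* if $|a|\le|b|$ and $b\in J$ imply $a\in J$. We first show that every chain of cosets of convex subgroups has a common point.

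A nonzero series with least exponent $\alpha$ belongs to $J$ if and only if $\xi^\alpha\in J$. Hence a coset of $J$ consists of all series having prescribed coefficients on the initial segment $\{\alpha:\xi^\alpha\notin J\}$ of $\Gamma$. The members of a chain prescribe compatible coefficients. Take these coefficients on the union of the segments, and zero elsewhere. The resulting support is well ordered, since its part below any one of its elements lies in the support of a single series. This gives the common point.

(II) Suppose that $x_1,\dots,x_s$ are separated and span a proper subspace $U$, where $s=0$ is allowed. Choose $\beta\notin U$. For $u=\sum_iu_ix_i\in U$, put
$$B_i(u):=\{c\in\mathbb F:(c-u_i)x_i\preceq\beta-u\}.$$
This is a coset of a convex subgroup. If $\beta-u'\preceq\beta-u$, then $u'-u\preceq\beta-u$, and (3.1) gives $B_i(u')\subseteq B_i(u)$. Since $\preceq$ is total, these cosets form a chain for each $i$. By (I), they have a common point $c_i$.

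Set $w:=\beta-\sum_ic_ix_i\ne0$. For every $u\in U$,
$$w=(\beta-u)-\sum_i(c_i-u_i)x_i\preceq\beta-u.$$
Equivalently,
$$w\preceq w-u\quad\forall u\in U.\tag{3.2}$$
This property is unaffected by a change of sign, so we may assume $w>0$.

Suppose that $w\preceq rx_i$ and $rx_i\preceq w$ for some $i$ and some $r>0$. Then $\rho:=\sup\{t\in\mathbb R:trx_i\le w\}$ is a real number, and $|w-\rho rx_i|\le rx_i/k$ for every positive integer $k$. Hence $w-\rho rx_i\ll w$, contrary to (3.2). Therefore $x_1,\dots,x_s,w$ are separated. By induction, $W$ has a separated basis.

(III) Let $\ell=\sum_jc_jx_j$ be one of the given nonzero elements, with dominant term $c_ix_i$. Then $c_i>0$. Replace $x_i$ by
$$x_i':=x_i-\sum_{j:\,c_j<0}\frac{|c_j|}{c_i}x_j.$$
Since $x_i/2\le x_i'\le x_i$, the new basis is separated. Both $\ell$ and all the old basis elements have non-negative coordinates in it. We can therefore treat the given elements one after another without spoiling those already treated. ∎

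**Lemma 3.3.** *If $F$ is a cubic form over $\mathbb F$ that is non-negative on $\mathbb F^n_+$, then $\mathbb F^n_+$ is the union of finitely many admissible cones for $F$.*

*Proof.* Suppose not. Then the complements of the admissible subcones of $\mathbb F^n_+$ have the finite intersection property, and so they belong to an ultrafilter $\mathcal U$ on $\mathbb F^n_+$. We say that a property holds *almost everywhere* (a.e.) if it holds on a member of $\mathcal U$. We will obtain a contradiction by finding an admissible cone in $\mathcal U$.

Let $L$ be a subspace of least dimension with $L\cap\mathbb F^n_+\in\mathcal U$. Since $\{0\}$ is admissible, $L\ne\{0\}$. By minimality, a nonzero linear form on $L$ is either positive a.e. or negative a.e. This makes the space $W$ of linear forms on $L$ a totally ordered vector space.

Apply Lemma 3.2 to the restrictions to $L$ of the $n$ coordinate functions. We obtain a separated basis $x_1,\dots,x_k$ of $W$ such that
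$$C:=\{z\in L:x_1(z)\ge0,\dots,x_k(z)\ge0\}\subseteq\mathbb F^n_+.$$
Write $F|_L$ as a cubic form in $x_1,\dots,x_k$, with like terms collected. It is non-negative at all non-negative values of these variables.

*Claim.* For each term $-\kappa x_ax_bx_c$ with $\kappa>0$, there are a term $\gamma x_ix_jx_l$ with $\gamma>0$ and positive $r_1,r_2,r_3\in\mathbb F$ such that, with the factors suitably ordered,
$$x_i\ge r_1x_a,\qquad x_j\ge r_2x_b,\qquad x_l\ge r_3x_c\quad\text{a.e.},\tag{3.3}$$
and $\gamma r_1r_2r_3\ge\kappa/12$.

The coefficient of a pure cube is a value of $F$ on $C$, and so it is non-negative. After renumbering, two cases remain. In each, we set the variables that do not occur in the given term equal to zero and discard the other negative terms. Thus each coefficient $g_i$, $h$, or $h_{ij}$ below is either zero or the coefficient of a positive term of $F|_L$. We write $r=(r_1,r_2,r_3)$.

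(I) *The term is $-\kappa x_1^2x_2$.* We have
$$g_1s_1^3+hs_1s_2^2+g_2s_2^3\ge\kappa s_1^2s_2\quad\forall s\in\mathbb F^2_+.$$
Taking $s_2=1$ and $s_1\in\mathbb F$ large shows that $g_1>0$. Put $\rho:=\kappa/(3g_1)$. At $s=(\rho,1)$, the inequality gives
$$h/\rho+g_2/\rho^2\ge2\kappa/3.$$
If $x_1\ge\rho x_2$ a.e., use the term $g_1x_1^3$ with $r=(1,1,\rho)$. Otherwise, $x_2\ge x_1/\rho$ a.e. In that case, use $hx_1x_2^2$ with $r=(1,1/\rho,1)$ if $h/\rho\ge\kappa/3$, and use $g_2x_2^3$ with $r=(1/\rho,1/\rho,1)$ if not. Each choice gives $\gamma r_1r_2r_3\ge\kappa/3$.

(II) *The term is $-\kappa x_1x_2x_3$.* We have
$$\sum_{i=1}^3g_is_i^3+\sum_{i\ne j}h_{ij}s_i^2s_j\ge\kappa s_1s_2s_3\quad\forall s\in\mathbb F^3_+.\tag{3.4}$$
Suppose first that $12h_{ij}x_i\ge\kappa x_l$ a.e. for some ordering $(i,j,l)$ of $\{1,2,3\}$. Then $h_{ij}>0$, and we compare $h_{ij}x_ix_jx_i$ with $x_ix_jx_l$, using $r=(1,1,\kappa/(12h_{ij}))$.

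Otherwise, renumber the variables so that $g_1^{1/3}x_1$ is the largest of the three elements $g_i^{1/3}x_i$ of $W$. Then $s=(x_1,x_2,x_3)$ satisfies a.e. the inequalities
$$12h_{ij}s_i\le\kappa s_l\quad(\{i,j,l\}=\{1,2,3\}),\qquad g_j^{1/3}s_j\le g_1^{1/3}s_1\quad(j=2,3).\tag{3.5}$$
Let $\Omega$ be the polyhedron of all $(s_2,s_3)\in\mathbb F^2_+$ for which $(1,s_2,s_3)$ satisfies (3.5). Then $(x_2/x_1,x_3/x_1)\in\Omega$ a.e. In particular, $\Omega$ contains a point with positive coordinates.

On $\Omega$, each of the six mixed terms in (3.4) is at most $\kappa s_2s_3/12$, and each pure cube is at most $g_1$. Hence
$$\kappa s_2s_3\le6g_1\quad\text{on }\Omega.\tag{3.6}$$
Every inequality in (3.5) has the form $as_i\le bs_j$ with $a,b\ge0$. Therefore $\Omega$ is closed under coordinatewise maxima. Taking the maximum with a fixed positive point and using (3.6) shows that $\Omega$ is bounded.

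Let $\rho_2,\rho_3>0$ be the maximum values of $s_2$ and $s_3$ on $\Omega$. Closure under maxima gives $(\rho_2,\rho_3)\in\Omega$, and so $g_1/(\rho_2\rho_3)\ge\kappa/6$ by (3.6). Since $x_2\le\rho_2x_1$ and $x_3\le\rho_3x_1$ a.e., we can use the term $g_1x_1^3$ with $r=(1,1/\rho_2,1/\rho_3)$. This proves the claim.

Now let $\nu$ be the number of negative terms. If $\nu=0$, then $C$ is an admissible cone in $\mathcal U$. So suppose that $\nu\ge1$. The two monomials in the claim are different. Hence at least one inequality in (3.3), say the first, compares different variables. By separation, $r_1x_a\ll x_i$. We may thus replace $r_1$ by $12\nu r_1$ while retaining (3.3). After this change,
$$\gamma r_1r_2r_3\ge\nu\kappa.$$

Let $D$ be the subcone of $C$ on which the inequalities (3.3) hold for all $\nu$ negative terms. Then $D\in\mathcal U$. The identity
$$x_ix_jx_l-r_1r_2r_3x_ax_bx_c=(x_i-r_1x_a)x_jx_l+r_1x_a(x_j-r_2x_b)x_l+r_1r_2x_ax_b(x_l-r_3x_c)$$
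shows that $(\gamma/\nu)x_ix_jx_l-\kappa x_ax_bx_c$ is a sum of products of linear forms that are non-negative on $D$. Add these expressions over all negative terms. Each positive term is used at most $\nu$ times, so what remains of $F|_L$ has non-negative coefficients. Thus $D$ is admissible, which is the required contradiction. ∎

*Proof of Theorem* 3.1. Sufficiency follows from Proposition 2.4. For necessity, fix $n$, and let $\Phi_N(F)$ be the following statement:

> There are $N$ admissible cones for $F$, each generated by $n$ vectors, whose union is the non-negative orthant.

The vectors may be linearly dependent, and the cones may be repeated. This is a first-order formula in the coefficients of $F$, and $\Phi_N(F)$ implies $\Phi_{N+1}(F)$.

First, we show that a single $N$ works for all real copositive cubic forms. If not, Proposition 2.5(b) gives a real closed field and a copositive cubic form $F$ over it for which every $\Phi_N(F)$ fails. By Proposition 2.5(a) and (c), the same is true over a Hahn field $\mathbb F$. However, Lemma 3.3 covers $\mathbb F^n_+$ by finitely many admissible cones. By the Minkowski–Weyl and Carathéodory theorems, each of them is a finite union of cones with $n$ generators. Hence some $\Phi_N(F)$ holds, a contradiction.

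Second, we turn such a cover of $\mathbb R^n_+$ into a partition. Cones of dimension less than $n$ can be discarded, because the union of the others is closed and dense in $\mathbb R^n_+$. The remaining cones have at most $nN$ facet hyperplanes. These cut $\mathbb R^n_+$ into full-dimensional cells, each contained in one of the admissible cones. Triangulate each cell using only its extreme rays. The resulting simplicial cones are admissible, and their number is bounded in terms of $n$ and $N$. ∎

**Corollary 3.4.** *Let $K$ be a nonempty polyhedron generated by a total of $r$ points and directions, and let $k:=\dim K+1$. Let $g$ be a polynomial of degree at most three, and let $G(x,t):=t^3g(x/t)$ be its homogenization. Then $g\ge0$ on $K$ if and only if $K$ has a simplicial cover, with at most $\binom rkN(k)$ members $\sigma$, such that every $\hat\sigma$ is admissible for $G$.*

*Proof.* Sufficiency is immediate. Conversely, let $\hat K$ be the cone generated by the $r$ lifted generators of $K$. It has dimension $k$ and is the closure of the cone over $K\times\{1\}$. Hence $G\ge0$ on $\hat K$. By Carathéodory's theorem, $\hat K$ is the union of at most $\binom rk$ simplicial cones of dimension $k$. Apply Theorem 3.1 in the coordinates of each of them. Every resulting cone has dimension $k$, and so it has a generator with $t>0$. Its section at $t=1$ is therefore a generalized simplex. ∎

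*Remark* 3.5. (i) The proof gives no formula for $N(n)$. A valid value can be computed in principle, by deciding for $N=1,2,\dots$ whether every copositive $F$ satisfies $\Phi_N(F)$.

(ii) The growth of $N(n)$ is at least exponential. The zeros in $\mathbb R^{2k+1}_+$ of
$$\Big(t+\sum_{i=1}^k(x_i+y_i)\Big)\sum_{i=1}^k\big(x_iy_i+(x_i+y_i-t)^2\big)$$
form $2^k$ rays. By Proposition 2.4, each of them must contain a generator. Thus $N(2k+1)\ge2^k/(2k+1)$.

(iii) Irrational generators can be necessary for rational data. The copositive form $2x_1^3+x_2^3+4x_3^3-6x_1x_2x_3$, taken from [5], vanishes in $\mathbb R^3_+$ only on the ray through $(2^{1/3},2^{2/3},1)^\top$. Hence Theorem 3.1 does not imply that bisection algorithms terminate.

## 4. Necessary and sufficient conditions for the $q$-copositivity

In this section, we answer the question of [18] for quadratic mappings on polyhedra. No symmetry is assumed. For $f$ as in (2.1), put
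$$A(x):=\langle\mathcal Ax^2,x\rangle,\qquad B(x):=\langle Mx,x\rangle,\qquad F_q(x,t):=A(x)+tB(x)-t^2\langle q,x\rangle.$$
Then $F_q(x,1)=\langle f(x)-q,x\rangle$. For $u_i=(z_i,t_i)$, we have
$$F_q[u_1,u_2,u_3]=A[z_1,z_2,z_3]+\frac13\sum_{\rm cyc}\big(t_1B[z_2,z_3]-t_1t_2\langle q,z_3\rangle\big),\tag{4.1}$$
where the sum runs over the cyclic permutations of the indices.

**Theorem 4.1.** *Let $f$ be a quadratic mapping, and let $K$, $r$, and $k$ be as in Corollary 3.4.*

(a) *A vector $q$ satisfies $\langle f(x)-q,x\rangle\ge0$ on $K$ if and only if $K$ has a simplicial cover such that (4.1) is non-negative for all lifted generators $u_1,u_2,u_3$ of each member.*

(b) *Suppose that $K\subseteq\mathbb R^n_+$ and that $g:K\to\mathbb R^n$ is bounded. Then $f+g$ is $q$-copositive on $K$ if and only if $K$ has a simplicial cover such that*
$$A[w,w',w'']\ge0\qquad\text{and}\qquad3A[w,w',v]+B[w,w']\ge0\tag{4.2}$$
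*for all directions $w,w',w''$ and all vertices $v$ of each member.*

*In both statements, a cover with at most $\binom rkN(k)$ members suffices.*

*Proof.* Part (a) is Corollary 3.4 applied to $F_q$.

For (b), note that $|\langle g(x),x\rangle|\le c\langle e,x\rangle$ on $K$ for some $c$. Thus $f+g$ is $q$-copositive if and only if $f$ is. By (4.1), conditions (4.2) are exactly the conditions of (a) for triples containing at least two directions. This proves necessity.

Conversely, suppose that (4.2) holds, and take $q=-\beta e$. For a triple with one direction $w$ and two vertices, the coefficient of $\beta$ in (4.1) is $\langle e,w\rangle/3>0$. For three vertices $v,v',v''$, it is $\langle e,v+v'+v''\rangle/3$. This is positive unless $v=v'=v''=0$, in which case (4.1) is zero. Hence all the finitely many conditions of (a) hold when $\beta$ is large. ∎

*Remark* 4.2. The first condition in (4.2) certifies the copositivity of $f^\infty$ on $K^\infty$. The second is the additional condition asked for in [18, section 7]. For a fixed cover, the conditions in (a) are linear inequalities in $q$.

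*Example* 4.1. Let $K:=\mathbb R^2_+$ and
$$f(x):=\begin{pmatrix}3x_1^2+2x_1x_2-2x_2\\x_1^2-4x_1\end{pmatrix},\qquad q:=\begin{pmatrix}0\\-3\end{pmatrix}.$$
The mapping is not copositive, since $\langle f(x),x\rangle=-3$ at $x=(1,2)^\top$. Its lower-order part is unbounded, so the sufficient conditions of [18, section 7] do not apply. Here $F_q(x,t)=3x_1^3+3x_2(x_1-t)^2$. Cut $K$ along $x_1=1$.

- On the left piece, $(x_1,x_2,t)=(\lambda_2,\mu,\lambda_1+\lambda_2)$, and $F_q=3\lambda_2^3+3\mu\lambda_1^2$.
- On the right piece, $(x_1,x_2,t)=(\lambda+\mu_1,\mu_2,\lambda)$, and $F_q=3(\lambda+\mu_1)^3+3\mu_2\mu_1^2$.

All coefficients are non-negative, so these two pieces certify the $q$-copositivity of $f$.

## 5. Comparison with higher degrees

It is natural to ask whether Theorems 3.1 and 4.1 extend to higher degrees. Sloth [22] showed that a non-negative polynomial may have no simplicial certificate. With Theorem 3.1, we can locate the exact boundary.

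**Theorem 5.1.** *For real forms of degree $m\ge2$ in $n$ variables, the following are equivalent:*

(a) *for every copositive form, $\mathbb R^n_+$ is a finite union of admissible cones;*

(b) *there is an $N$ such that, for every strictly copositive form, $\mathbb R^n_+$ is the union of at most $N$ admissible simplicial cones;*

(c) *$m\le3$ or $n\le2$.*

*Proof.* (c) ⇒ (b). We give a uniform bound for all copositive forms. The case $m=3$ is Theorem 3.1.

For a quadratic form $Q$, apply that theorem to $F(x,t):=tQ(x)$ on $\mathbb R^{n+1}_+$. Those facets of the resulting cones that lie in $\{t=0\}$ cover $\mathbb R^n_+\times\{0\}$. If $(w,0)$ and $(w',0)$ are generators of such a facet, and $(v,t)$ is the remaining generator of the cone, then $t>0$ and
$$0\le F[(w,0),(w',0),(v,t)]=tQ[w,w']/3.$$
So these facets are admissible for $Q$.

The case $n=1$ is trivial. Up to sign, a nonzero binary form is a product of linear forms and of forms $\ell^2+\ell'^2$, involving $m$ linear forms in all. Their zero lines cut $\mathbb R^2_+$ into at most $m+1$ cones. On each cone, the form is, up to sign, a sum of products of non-negative linear forms. Copositivity forces the sign to be positive.

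(b) ⇒ (a). Let $F$ be copositive, and apply (b) to $F(x)+\varepsilon\langle e,x\rangle^m$. By allowing repetitions, we may use exactly $N$ cones with $n$ generators each, all lying in the standard simplex. Along a sequence $\varepsilon\downarrow0$, these generators converge. The limit cones are admissible for $F$. They cover $\mathbb R^n_+$, because each point of the standard simplex is, for some fixed $k$ and along a subsequence, a convex combination of the generators of the $k$th cone.

(a) ⇒ (c). For $m\ge4$ and $n\ge3$, consider $F(x):=(x_1x_3-x_2^2)^2x_3^{m-4}$. It vanishes at $(s^2,s,1,0,\dots,0)^\top$ for all $s>0$, but not at the sum of two distinct such points. Hence its zero set in $\mathbb R^n_+$ is not a finite union of convex cones. By Proposition 2.4, (a) fails. ∎

The freedom to choose $q$ does not remove this obstruction.

**Theorem 5.2.** *Let $n\ge2$ and $d\ge3$. The mapping*
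$$f(x):=x_1^{d-3}\,(x_1-2x_2^2,\ x_2^3,\ 0,\dots,0)^\top$$
*has degree $d$ and satisfies $\langle f(x),x\rangle\ge0$ on $\mathbb R^n_+$. However, for no $q$ does $\mathbb R^n_+$ have a simplicial cover whose cones $\hat\sigma$ are all admissible for the homogenization of $g(x):=\langle f(x)-q,x\rangle$.*

*Proof.* We have $\langle f(x),x\rangle=x_1^{d-3}(x_1-x_2^2)^2$. Suppose that such a cover exists. One member $\sigma$ contains $x(s):=(s^2,s,0,\dots,0)^\top$ along a sequence $s\to\infty$.

All vertices and directions of $\sigma$ are non-negative. Hence, in the representation (2.3) of $x(s)$, every direction that is not a multiple of the first unit vector $e_1$ has coefficient $O(s)$. It follows that, after scaling, $e_1$ is a direction of $\sigma$, with coefficient $s^2-O(s)$.

For large $s$, we may reduce this coefficient by $s^2/2$ and obtain the point $y(s):=(s^2/2,s,0,\dots,0)^\top\in\sigma$. Since $g$ has non-negative coefficients in the coordinates of $\sigma$, we get $g(y(s))\le g(x(s))$. This is impossible, because $g(x(s))=O(s^2)$ and $g(y(s))\ge s^4/4-O(s^2)$. ∎

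## 6. Error bounds with dimension-free exponents

We now apply the certificate to a cubic function minus its infimum. The polyhedron and the sublevel set in the next theorem may both be unbounded. The attainment of the infimum is due to Andronov, Belousov, and Shironin [2] (see also [14]); it is recovered here along with the estimates.

**Theorem 6.1.** *Let $\theta$ be a polynomial of degree at most three with a finite infimum $\theta^*$ on a nonempty polyhedron $K$. Then its set $X$ of minimizers on $K$ is nonempty, and there are $\varepsilon,c>0$ such that*
$$\operatorname{dist}(x,X)\le c\,(\theta(x)-\theta^*)^{1/3},\tag{6.1}$$
$$(\theta(x)-\theta^*)^{2/3}\le2c\operatorname{dist}\big(0,\nabla\theta(x)+N_K(x)\big)\tag{6.2}$$
*for all $x\in K$ with $\theta(x)\le\theta^*+\varepsilon$.*

*Proof.* Apply Corollary 3.4 to $g:=\theta-\theta^*$. On each member of the cover, write $y=(\lambda,\mu)$ for the coordinates in (2.3). There are at most $k:=n+1$ of them, and $g(x)=H(y)$ for a cubic form $H$ with non-negative coefficients. Let $\gamma>0$ be a lower bound for the nonzero coefficients of all these forms, and let $\rho>0$ be an upper bound for the norms of all vertices and directions. Put $\varepsilon:=\gamma/(6k^2)^3$.

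Take $x\in K$ with $0<g(x)\le\varepsilon$, and a member containing it. Set
$$\tau:=(g(x)/\gamma)^{1/3}\le\frac1{6k^2},\qquad I:=\{i:y_i\le\tau\}.$$
Every monomial occurring in $H$ contains a variable indexed by $I$, since otherwise $H(y)>\gamma\tau^3=g(x)$. Some vertex coordinate satisfies $y_{i_0}\ge1/k$, and so $i_0\notin I$.

Let $\eta\le k\tau$ be the sum of the vertex coordinates indexed by $I$. Form $\bar y$ from $y$ by setting all coordinates in $I$ to zero and adding $\eta$ to $y_{i_0}$. Then $\bar y$ represents a point $\bar x$ of the same member, and $H(\bar y)=0$. Thus $\bar x\in X$, and
$$\|x-\bar x\|\le2k\rho\tau=c\,g(x)^{1/3},\qquad c:=2k\rho\gamma^{-1/3}.\tag{6.3}$$
Since points with $g\le\varepsilon$ exist, and those with $g=0$ already lie in $X$, this proves that $X\neq\emptyset$ and that (6.1) holds.

Differentiating monomial by monomial gives $\sum_{i\in I}y_i\partial_iH(y)\ge H(y)$ and $y_{i_0}\partial_{i_0}H(y)\le3H(y)$. Therefore
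$$\langle\nabla\theta(x),x-\bar x\rangle=\sum_{i\in I}y_i\partial_iH(y)-\eta\,\partial_{i_0}H(y)\ge(1-3k^2\tau)H(y)\ge\frac{g(x)}2.$$
For $\zeta\in N_K(x)$, we have $\langle\zeta,x-\bar x\rangle\ge0$. Together with (6.3), this yields
$$g(x)/2\le\|\nabla\theta(x)+\zeta\|\,c\,g(x)^{1/3},$$
which is (6.2). Both estimates are trivial when $g(x)=0$. ∎

For a VI, errors are usually measured by the natural residual $R(x):=x-\Pi_K(x-f(x)-p)$.

**Corollary 6.2.** *Let $K$ be a polyhedron, let $\mathcal A$ and $M$ in (2.1) be symmetric, and let $x^*$ be a local minimizer of $\theta_p$ on $K$. Then there is a $c>0$ such that*
$$\operatorname{dist}(x,\mathrm{SOL}(f,K,p))\le c\,\|R(x)\|^{1/2}$$
*for all $x$ sufficiently close to $x^*$.*

*Proof.* Intersect $K$ with a small box centered at $x^*$, so that $x^*$ minimizes $\theta_p$ on the resulting polyhedron $K'$. Put $x^+:=x-R(x)\in K$. As $x\to x^*$, we have $R(x)\to0$ and $x^+\to x^*$. Hence Theorem 6.1 on $K'$ applies at $x^+$ when $x$ is close to $x^*$.

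By the definition of the projection, $R(x)-f(x)-p\in N_K(x^+)\subseteq N_{K'}(x^+)$. Thus
$$\operatorname{dist}\big(0,\nabla\theta_p(x^+)+N_{K'}(x^+)\big)\le\|R(x)+f(x^+)-f(x)\|=O(\|R(x)\|).$$
By (6.1) and (6.2), some minimizer $\bar x$ on $K'$ satisfies $\|x^+-\bar x\|=O(\|R(x)\|^{1/2})$. For $x$ close to $x^*$, this point lies in the interior of the box. It is then a local minimizer on $K$, and so it solves the VI. Since $\|x-x^+\|=\|R(x)\|$, the result follows. ∎

*Remark* 6.3. The function $\theta(x)=x^3$ on $\mathbb R_+$ shows that the exponents $1/3$, $2/3$, and $1/2$ cannot be improved. The familiar repeated-squaring examples show why the hypotheses are needed. In both of them, take $x_i=s^{2^{i-1}}$ with $s\downarrow0$.

(i) The quartic $\sum_{i<n}(x_{i+1}-x_i^2)^2+x_n^2$ has the unique minimizer $0$ and takes the value $s^{2^n}$ at $x$. So in degree four, the exponent in (6.1) cannot exceed $2^{-n}$.

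(ii) Every critical point of the cubic $\sum_{i<n}y_i(x_{i+1}-x_i^2)+y_nx_n$ on $\mathbb R^{2n}$ has $x=0$, while its gradient at $(x,0)$ has norm $s^{2^{n-1}}$. So Corollary 6.2 does not extend to all solutions of the VI.

## 7. Related results for variational inequalities

We return to Theorem 2.2. When the leading tensor is symmetric, a certificate for condition (a) also settles condition (c) and bounds the solution set.

**Theorem 7.1.** *Let $K$ be a nonempty polyhedron and $f$ be a quadratic mapping with $\mathcal A$ symmetric. Suppose that conditions* (a) *and* (b) *of Theorem 2.2 hold. Fix a cover as in Theorem* 4.1(a), *with directions of unit length, and let $Z$ be the finite set of its directions $w$ with $A(w)=0$. Then the following statements hold:*

(a) *$\mathcal S^*=\{b:\langle b,w\rangle\ge0\ \ \forall w\in Z\}$.*

(b) *There is a constant $c$, independent of $p$ and $\delta$, with the following property. If $0<\delta\le1$ and $\langle p+q,w\rangle\ge\delta$ for all $w\in Z$, then $\mathrm{SOL}(f,K,p)$ is nonempty, and each of its points satisfies*
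$$\|x\|\le c\,(1+\|p\|)^{3/2}/\delta.$$

(c) *If $M$ is also symmetric, then $\mathrm{SOL}(f,K,p)$ is nonempty whenever $p+q\in\mathcal S^*$.*

*Proof.* We prove (a) first. Each $z\in K^\infty$ can be written as $\sum_j\mu_jw_j$ with $\mu\ge0$, using the directions of one member. Admissibility gives
$$A(z)\ge\sum_j\mu_j^3A(w_j)\ge0.\tag{7.1}$$
If $z\in\mathcal S$, then $A(z)=0$ by complementarity. Conversely, a zero $z\in K^\infty$ of $A$ minimizes $A$ on $K^\infty$. Since $\nabla A=3f^\infty$, it belongs to $\mathcal S$. By (7.1), we conclude that $Z\subseteq\mathcal S\subseteq\operatorname{cone}Z$, which proves (a).

Next, suppose that $\langle p+q,w\rangle\ge\delta$ on $Z$, where now $0\le\delta\le1$. Below, $c_1,c_2,c$ do not depend on $x$, $p$, or $\delta$. Write $x\in K$ as in (2.3). Using admissibility and $\langle f(x),\hat x\rangle\le0$, we obtain
$$\begin{aligned}\langle f(x)+p,x-\hat x\rangle&\ge F_q(x,1)+\langle p+q,x\rangle-\langle p,\hat x\rangle\\&\ge\sum_j\big(A(w_j)\mu_j^3+\langle p+q,w_j\rangle\mu_j\big)-c_1(1+\|p\|).\end{aligned}$$
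If $w_j\in Z$, the $j$th summand is at least $\delta\mu_j$. Otherwise $A(w_j)>0$, and minimizing $A(w_j)\mu^3-(\|p+q\|+1)\mu$ over $\mu\ge0$ shows that the summand is at least $\mu_j-c_2(1+\|p\|)^{3/2}$. Since $\|x\|\le\max_i\|v_i\|+\sum_j\mu_j$, it follows that
$$\langle f(x)+p,x-\hat x\rangle\ge\delta\|x\|-c\,(1+\|p\|)^{3/2}\quad\forall x\in K.\tag{7.2}$$

If $\delta>0$, then $p+q\in\operatorname{int}(\mathcal S^*)$ by (a), and Theorem 2.2 gives a solution. At every solution, the left side of (7.2) is nonpositive. This proves (b).

For (c), use (7.2) with $\delta=0$, and put $C:=c(1+\|p\|)^{3/2}$. Given $x\in K$, the polynomial
$$h(s):=\langle f(\hat x+s(x-\hat x))+p,\ x-\hat x\rangle$$
has degree at most two and satisfies $h(s)\ge-C/s$ on $(0,1]$. Hence
$$\theta_p(x)-\theta_p(\hat x)=\int_0^1h(s)\,ds=\tfrac34h(\tfrac13)+\tfrac14h(1)\ge-\tfrac52C.$$
Thus $\theta_p$ is bounded below on $K$. By Theorem 6.1 it has a minimizer, which solves $\mathrm{VI}(f,K,p)$. ∎

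The next example shows that the order $1/\delta$ in (b) is attained, and that the symmetry of $M$ cannot be omitted from (c).

*Example* 7.1. Take $f$, $K$, and $q$ from Example 4.1, with $\hat x:=0$ and $p:=(-12,3+\delta)^\top$. The leading term is the gradient of $x_1^3+x_1^2x_2$, so $\mathcal A$ can be taken symmetric. We have $Z=\{(0,1)^\top\}$, $p+q=(-12,\delta)^\top$, and
$$f(x)+p=\begin{pmatrix}3x_1^2-12+2x_2(x_1-1)\\(x_1-1)(x_1-3)+\delta\end{pmatrix}.$$

First, let $0<\delta<1$. Then
$$x_1=2-\sqrt{1-\delta},\qquad x_2=\frac{12-3x_1^2}{2(x_1-1)}$$
is a solution, and $\delta x_2\to9$ as $\delta\downarrow0$.

Second, let $\delta=0$, so that $p+q\in\mathcal S^*$. At a solution, the second component is non-negative, and hence $x_1\le1$ or $x_1\ge3$. If $x_1\le1$, the first component is negative. If $x_1\ge3$, it is positive, which violates complementarity. Thus there is no solution.

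## 8. Conclusions

We proved that every copositive cubic form has non-negative coefficients on the cones of a simplicial partition, with the number of cones bounded in terms of the dimension alone. This gave a necessary and sufficient condition for the $q$-copositivity of quadratic mappings on polyhedra, and sharp dimension-free error bounds near the minimum of a cubic program. Under symmetry assumptions, it also strengthened the quadratic, polyhedral case of the existence theorem in [18].

Two questions remain open. The first is the growth of $N(n)$: we have an exponential lower bound but no explicit upper bound, and no practical method for finding a small partition. The second concerns mappings of degree at least three. By Theorem 5.2, a complete family of certificates for their $q$-copositivity must go beyond the vertex conditions considered here.
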